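# Dynamic Spectral Sparsifiers for All Nonincreasing Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel graph joins every two of $n$ points by an edge of weight $f(\|x-y\|)$. Existing dynamic spectral sparsifiers for these graphs require $f$ to be multiplicatively Lipschitz. This excludes the Gaussian kernel at small bandwidth, as well as unit-disk graphs. In fixed dimension, we remove this requirement for nonincreasing $f$.

We maintain a single set of $\widetilde O(n/\epsilon^2)$ edges, with multipliers, that gives a $(1\pm\epsilon)$-spectral sparsifier for *all* nonincreasing kernels at once. The guarantee holds with high probability against an oblivious adversary. In the Euclidean plane, and under $\ell_1$ or $\ell_\infty$ in any fixed dimension, a point insertion or deletion takes amortized time $\mathrm{poly}(\log n,1/\epsilon)$. This bound is independent of the bandwidth and the aspect ratio.

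For every fixed dimension and norm, the update time is at most $\mathrm{poly}(\log n,1/\epsilon)$ times the cost of maintaining the bichromatic closest-pair distance. For integer points in Euclidean space, the Gaussian kernel alone gives a converse reduction, so the two problems are equivalent up to such factors. Finally, when all points follow known polynomial trajectories of bounded degree in a fixed Euclidean space, $n^2\,\mathrm{poly}(\log n,1/\epsilon)$ changes suffice for the entire motion, and $\Omega(n^2)$ can be necessary.

## 1 Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$ and a function $f\ge0$, the kernel graph gives the pair $\{i,j\}$ the weight $f(\|x_i-x_j\|)$. Its Laplacian is the basic object in spectral clustering and graph-based semi-supervised learning. The graph is dense, so one would like to replace it by a spectral sparsifier and to keep that sparsifier current as the data change. Dynamic sparsifiers for general graphs [ADK+16] are too slow for this, because moving one point alters $n-1$ weights.

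Alman, Chu, Schild and Song [ACSS20] sparsify kernel graphs in almost linear time when $f$ is multiplicatively Lipschitz, meaning that $f$ changes by a bounded factor when its argument does. Cao, Deng, Jin, Li, Song, Sun and Weinstein [CDJ+22] make this dynamic, with update time $n^{o(1)}$. Both works cover the graph by well-separated bicliques. The Lipschitz condition makes the weights within a biclique comparable, so uniform sampling works.

Two standard similarity graphs [vL07] do not satisfy this condition. One uses the Gaussian kernel $e^{-r^2/\sigma^2}$, whose Lipschitz exponent grows with the squared ratio of the diameter to $\sigma$. The other joins all points within a given radius. In these graphs a few unknown edges may carry almost all the weight of a biclique, and one deletion may remove all of those edges. Small additive error is not enough either, since a sparsifier must preserve even exponentially small cuts. Furthermore, the right bandwidth is seldom known beforehand. This leads to the following question.

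> *What does it cost to maintain a spectral sparsifier of a kernel graph without the Lipschitz condition? Can one data structure serve every bandwidth?*

We answer this for nonincreasing kernels in fixed dimension, with amortized time and an oblivious adversary. One structure serves all such kernels. Up to polylogarithmic factors, it costs no more than a closest-pair data structure.

### 1.1 Model

Fix a dimension $d$ and a norm on $\mathbb R^d$. For a pair $e=ab$ of points, write $|e|=\|x_a-x_b\|$, and let $L_e$ be the Laplacian of that single edge. For a kernel $f$, put $L_f=\sum_e f(|e|)L_e$.

**Definition 1.1 (Universal sparsifier).** An *$\epsilon$-universal sparsifier* is a set $H$ of pairs with multipliers $c_e>0$ such that, for every nonincreasing $f\ge0$,
$$(1-\epsilon)L_f\preceq\sum_{e\in H}c_ef(|e|)L_e\preceq(1+\epsilon)L_f .$$

**Definition 1.2 (Dynamic universal sparsifier).** The point set starts empty and never has more than $n$ points. An update inserts or deletes one point, so a move takes two updates. After each update, the data structure reports the changes to $H$ and to its multipliers. The update sequence is fixed in advance.

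**Definition 1.3 (Closest-pair problem).** Maintain a red set and a blue set, with at most $n$ points in total, under insertions and deletions. Report the smallest red–blue distance, or $\infty$ if a set is empty.

Throughout, $\widetilde O$ hides powers of $\log n$, and $O^*$ hides powers of $\log n$ and $1/\epsilon$. These powers may depend on $d$.

## 2 Our Results

The main result reduces universal sparsification to the closest-pair problem.

**Theorem 2.1 (Informal version of Theorem F.1).** Fix $d$ and a norm, and suppose the closest-pair problem has amortized update time $T(n)\ge1$. Then an $\epsilon$-universal sparsifier with $\widetilde O(n/\epsilon^2)$ edges can be maintained in amortized time $O^*(T(n))$, with $O^*(1)$ amortized edge changes. This holds with high probability against an oblivious adversary.

Known closest-pair structures give the following amortized update times under the same guarantee (Corollary F.2).

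| Space | Update time |
|---|---|
| Euclidean plane | $O^*(1)$ |
| $\ell_1$ or $\ell_\infty$, any fixed $d$ | $O^*(1)$ |
| Euclidean, fixed $d\ge3$, any fixed $\delta>0$ | $O^*(n^{1-2/(\lceil d/2\rceil+1)+\delta})$ |

The first row covers Gaussian kernel graphs at every bandwidth and disk graphs at every common radius. The second covers $e^{-\|x-y\|_1/\sigma}$. We know of no earlier dynamic spectral sparsifier for these graphs with sublinear update time at arbitrary bandwidth. For a fixed kernel, we also maintain every coordinate of an approximate Laplacian–vector product (Corollary F.3).

The dependence on $T(n)$ is unavoidable, even for one kernel and a very weak approximation.

**Theorem 2.2 (Informal version of Theorem G.1).** For integer points in Euclidean space of fixed dimension, maintaining a $\mathrm{poly}(n)$-approximate spectral sparsifier of the Gaussian kernel graph is at least as hard as the closest-pair problem, up to a logarithmic factor.

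For such inputs and constant $\epsilon$, three problems therefore have the same randomized amortized complexity, up to polylogarithmic factors: closest pair, Gaussian sparsification, and universal sparsification.

In particle simulation, one of the motivations of [CDJ+22], all points move at once. We show that an entire motion costs about as much as writing down the kernel matrix once.

**Theorem 2.3 (Informal version of Theorem H.1).** Let $n$ points follow known polynomial trajectories of bounded degree in Euclidean space of fixed dimension. In time $O^*(n^2)$, one can compute a schedule of $O^*(n^2)$ changes that, with high probability, gives an $\epsilon$-universal sparsifier with $\widetilde O(n/\epsilon^2)$ edges at all but finitely many times. The Gaussian kernel can force $\Omega(n^2)$ distinct edges to appear.

These results do not subsume [CDJ+22], which allows high dimension for Lipschitz kernels and also treats adaptive updates under an additional assumption. For our class of kernels, some restriction on the dimension is necessary, and monotonicity cannot simply be dropped (Fact G.2).

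**Roadmap.** Section 3 explains the ideas and Section 4 concludes. The appendix contains related work and all proofs.

## 3 Technical Overview

### 3.1 Notations

For a weighted edge set $F$, let $L(F)$ be its Laplacian, and let $F_{\le r}$ consist of its edges of length at most $r$. We define $F_{<r}$ and $F_{\ge r}$ in the same way. Let $G_r$ be the unweighted graph of all pairs of length at most $r$, and let $K_X$ be the unweighted clique on $X$. We write $Q\in\pm N$ for $-N\preceq Q\preceq N$.

### 3.2 From kernels to blocks

A nonincreasing kernel is a nonnegative combination of threshold kernels. It therefore suffices to sparsify all the graphs $G_r$ with the same multipliers. This removes the kernel, and its range of weights, from the problem.

There is a simple static solution. Split the directions around each point $a$ into narrow cones, and keep the $k$-th nearest neighbor in each cone with probability about $1/k$. We call this *star sampling*. It works because $a$ and its first $k$ neighbors in a cone form a clique in the relevant threshold graph. It is unsuitable for insertions, however, because one new point can become the nearest cone neighbor of almost every other point.

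We instead partition the pairs into bicliques $A\times B$, called *blocks*, with capacities $m\le M$ on their two sides. Whenever a block has an edge of length at most $r$, its endpoints lie in cliques of $G_r$ of sizes at least $m$ and $M$. We charge the error of the block to these cliques.

### 3.3 Two regimes within a block

Let $W_r$ be the number of edges of length at most $r$ in the block.

**Many edges.** If $W_r$ is not much smaller than $m$, star sampling still works when all probabilities are capped at $O^*(1/m)$. We keep $m$ independent samplers on $B$, which we call *seats*. Because of the cap, each point of $B$ belongs to only $O^*(1)$ of them. A new point of $A$ takes a free seat and queries the sampler already there. Thus updates on both sides are cheap, even when $B$ is far larger than $A$.

**Few edges.** If $W_r$ is much smaller than $m$, the capped sample may miss every edge. In this case the two cliques make all the edges spectrally interchangeable, so only their *number* matters. We estimate $W_r$ for all $r$ at once from $O^*(1)$ closest-pair distances between random subsets of $A$ and $B$. We then put each jump of the estimate on an actual edge of that length.

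The two regimes overlap. We join them at the length of the $O^*(1)$-th shortest sampled edge. An update can move this length arbitrarily far, but only $O^*(1)$ output edges lie below it, so we can afford to replace them all.

## 4 Conclusion

In fixed dimension, dynamic sparsification for all nonincreasing kernels reduces to the closest-pair problem, and in the plane it takes polylogarithmic amortized time. Three questions remain open here. Our analysis needs an oblivious adversary. Our time bounds are amortized. Finally, our algorithm for moving points precomputes its schedule, and it would be useful to have an online version with near-linear space.

# Appendix

**Roadmap.** Section A discusses related work, and Section B collects preliminaries. Section C constructs the blocks. Section D builds the sampling and counting tools. Section E sparsifies one block, and Section F combines the blocks. Section G proves the lower bounds. Section H treats moving points.

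## A Related Work

**Kernel sparsifiers.** The static algorithms of [ACSS20, Qua21] and the dynamic algorithm of [CDJ+22] rely on smoothness of the kernel. From [CDJ+22] we take the plan of maintaining bicliques and reusing their samples across updates. Our lower bound is a dynamic form of the reduction from closest pair in [ACSS20]. For Gaussian kernels, the static algorithm of [BIK+22] has polynomial dependence on the inverse of the smallest weight. The dynamic Gaussian transform [HSW+22] has additive error. The similarity graphs of [LMS25] preserve cluster structure under insertions.

**General graphs.** We use sampling by effective resistance [SS11]. Polylogarithmic time per *edge* update is known against oblivious [ADK+16] and adaptive [ASR26] adversaries. That small universal sparsifiers exist follows from online row sampling [CMP16], applied to the edges in order of length. That method reads all $\binom n2$ edges.

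**Spanning trees and spanners.** Narrow cones go back to Yao [Yao82]. Cones and range trees reduce the Euclidean minimum spanning tree to closest pairs, both statically [AESW91] and dynamically [Epp95]. We borrow that decomposition. A universal sparsifier preserves the components of every $G_r$, so it contains a minimum spanning tree. Near-quadratic event bounds for moving points are known for spanners [GGN06].

**Counting through decision.** Our star sampler is a variant of the neighborhood sketches of [Coh97, CK07], and the estimate by minima of exponential variables comes from [Coh97]. Reductions from approximate counting to emptiness appear in [AH08, BHR+20, DL21]. A non-adaptive one for counting edges appears in [AMM22]. Lemma D.5 belongs to this line of work. We prove it in the form we need, which is dynamic, monotone in the threshold, and supplies witnesses.

## B Preliminary

Points have identifiers in $\{1,\dots,n\}$ and may coincide. We assume $1/n\le\epsilon\le0.1$. We work on a real RAM. Evaluating the norm or a logarithm takes unit time, as does drawing a uniform, exponential or geometric variable.

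*With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, on any fixed sequence of at most $n^c$ updates, for any constant $c$ chosen in advance. For a randomized data structure, this covers both its answers and its time bound.

We use an accuracy parameter $\eta\le1/100$, chosen later so that $1/\eta=O^*(1)$. Let $\tau=\Theta(\eta^{-2}\log n)$ be a multiple of $8$, with a sufficiently large constant.

**Fact B.1.** If $L(H_{\le r})-L(G_r)\in\pm\epsilon L(G_r)$ for all $r\ge0$, then $H$ is an $\epsilon$-universal sparsifier.

*Proof.* Let $r_1<\dots<r_k$ be the lengths that occur, and put $f(r_{k+1})=0$. Then $f(|e|)=\sum_i(f(r_i)-f(r_{i+1}))\mathbf 1[|e|\le r_i]$. All coefficients are nonnegative, so we may add the inequalities. ∎

**Fact B.2.** Let $Z_e\succeq0$ be matrices of order at most $n$ with $\sum_eZ_e\preceq N$. Let $\chi_e$ be independent Bernoulli variables with means $p_e>0$. Suppose each $e$ satisfies $p_e=1$ or $Z_e\preceq(64p_e/\tau)N$. Then w.h.p. $\sum_e(\chi_e/p_e-1)Z_e\in\pm\eta N$.

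*Proof.* Conjugate by $N^{\dagger/2}$. The summands have mean zero and norm at most $64/\tau$. The sum of their second moments also has norm at most $64/\tau$. The matrix Bernstein inequality [Tro12] bounds the failure probability by $2n\exp(-\eta^2\tau/200)$. ∎

Triangulate the boundary of the cross-polytope symmetrically about the origin. Make the triangulation so fine that, in the cone over any simplex, any two unit vectors are at distance at most $1$. This gives $O(1)$ simplicial cones.

**Fact B.3.** If $u,v$ lie in one of these closed cones, then $\|u-v\|\le\max(\|u\|,\|v\|)\le\|u+v\|$.

*Proof.* We may assume $\|u\|\ge\|v\|>0$. Put $v'=u\|v\|/\|u\|$, so that $\|v-v'\|\le\|v\|$. Then $\|u-v\|\le\|u-v'\|+\|v\|=\|u\|$. Similarly, $\|u+v\|\ge\|u+v'\|-\|v\|=\|u\|$. ∎

Choose one cone from each opposite pair. Fix a vector $\xi$ that lies on no facet hyperplane. For cone comparisons only, treat point $a$ as $x_a+ta\xi$, where $t>0$ is infinitesimal. Each pair then has exactly one orientation $(a,b)$ and one chosen cone $C$ whose interior contains the perturbed difference. We say that $(a,b)$ is *assigned* to $C$. In that case $x_b-x_a\in C$.

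## C Decomposition into Blocks

A *block* consists of disjoint point sets $A,B$ and fixed capacities $m\le M$, with $|A|\le m$ and $|B|\le M$. Each $a\in A$ holds its own *seat* in $\{1,\dots,m\}$ for as long as it stays in $A$. Within a block, we write
$$E_r=(A\times B)_{\le r},\qquad W_r=|E_r|,\qquad \deg_r(a)=|\{b\in B:|ab|\le r\}|.$$

**Lemma C.1.** A deterministic data structure maintains a family of blocks with the following properties.

1. Every pair of points is an edge of exactly one block.
2. Each block has disjoint sets $X_r,Y_r$ that grow with $r$ and are cliques in $G_r$. If $W_r>0$, then $E_r\subseteq X_r\times Y_r$, $|X_r|\ge m$ and $|Y_r|\ge M$.
3. Each point lies in $A\cup B\cup X_\infty\cup Y_\infty$ for at most $\kappa=O(\log^{d+2}n)$ blocks.
4. An update takes $\widetilde O(1)$ amortized time, and causes $\widetilde O(1)$ amortized insertions and deletions of points in blocks.

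*Proof.* **Construction.** Write a chosen cone as $C=\{v:\ell_1(v),\dots,\ell_d(v)\ge0\}$, with linearly independent $\ell_i$. A pair $(a,b)$ is assigned to $C$ exactly when $a$ precedes $b$ in each of the $d$ perturbed orders given by the $\ell_i$.

We build a range tree. Begin with $\mathcal A=\mathcal B$ equal to the whole point set. At level $i$, store $\mathcal A\cup\mathcal B$ in a weight-balanced search tree for the $i$-th order. Each internal node passes the pair $(\mathcal A\cap\text{left},\mathcal B\cap\text{right})$ to the next level.

The pairs produced at level $d$ are bicliques that partition the edges assigned to $C$. Each point belongs to $O(\log^dn)$ of them. The $d$ split values of a biclique determine a point $o$ with $\mathcal A\subset o-C$ and $\mathcal B\subset o+C$. This point stays fixed until the biclique is destroyed.

Sort each side of the biclique by distance to $o$. The points of ranks $2^i,\dots,2^{i+1}-1$ form a class of capacity $2^i$, for $0\le i\le\log_2n$. Each class of $\mathcal A$ and each class of $\mathcal B$ form a block, even if one of the two classes is empty. We call the class of smaller capacity $A$, breaking ties in a fixed way.

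**Correctness.** Properties 1 and 3 follow from the construction and the following definition. Let $X_r$ and $Y_r$ consist of the points within distance $r$ of $o$, taken from the whole sides of the biclique that contain $A$ and $B$ respectively.

These sets are cliques in $G_r$, by the first inequality of Fact B.3. By the second inequality, both endpoints of an edge $ab\in E_r$ are within distance $r$ of $o$. Hence $X_r$ contains $a$ and all points of lower rank, which gives $|X_r|\ge m$. The same argument applies to $Y_r$.

**Running time.** With partial rebuilding, a range tree update takes $\widetilde O(1)$ amortized time [Ove83]. This includes all changes of membership in its canonical sets. We treat a rebuild as deleting the points of the old bicliques and inserting those of the new ones.

One change to a biclique causes at most one deletion and one insertion in each class. We perform the deletion first, and reuse free seats. ∎

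## D Sampling and Counting through Closest Pairs

We now have access to a closest-pair data structure, the *oracle*. An operation has *cost* $K$ if it makes at most $K$ oracle calls and takes $\widetilde O(K)$ further time. Oracle instances are created on first use.

### D.1 Recovering points from distances

**Lemma D.1.** A point set $V$ can be maintained at cost $\widetilde O(1)$ per update so that the $K$ points of $V$ nearest to a query point can be listed at cost $\widetilde O(K)$. Ties are broken by identifier.

*Proof.* For each dyadic interval of identifiers, keep an oracle whose blue set is the corresponding part of $V$. Temporarily inserting the query as a red point gives its distance to that part. Binary search then finds the nearest point with the smallest identifier. Delete this point and repeat, $K$ times in all. Finally, restore the deleted points. ∎

**Lemma D.2.** Given $s$, two sets $A',B'$ can be maintained at cost $(s\log n)^{O(1)}$ per update, together with a *shortlist* of $(s\log n)^{O(1)}$ points of $A'$. For every $r$, if at most $s$ points of $A'$ are within distance $r$ of $B'$, then all of them are on the shortlist.

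*Proof.* Take the first $s\lceil\log_2n\rceil+1$ primes. For each prime $\pi$, each residue modulo $\pi$, each bit position and each bit value, keep an oracle. Its blue set is $B'$. Its red set consists of the points of $A'$ whose identifier has that residue and that bit.

For each prime and residue, form an identifier by choosing, in every position, the bit value with the smaller reported distance. Put this identifier on the shortlist if it belongs to $A'$.

Let $a$ be one of at most $s$ points within distance $r$ of $B'$. A nonzero difference of identifiers has at most $\log_2n$ prime factors. So one of our primes gives $a$ a residue shared by none of the other such points. For this prime and residue, every chosen bit is the bit of $a$. ∎

### D.2 Star samplers

**Definition D.3 (Star sampler).** A star sampler on $B$ has a base rate $p\in(0,1]$. Put $J=\lceil\log_2n\rceil$ and $p_j=p2^{-j}$ for $0\le j\le J$. Each $b\in B$ has independent uniform labels $u_b,v_b\in[0,1]$. The sets
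$$U_j=\{b:u_b\le p_j\},\qquad V_j=\{b:v_b\le p_j\}$$
are stored using Lemma D.1.

For a query point $a$ and $0\le j<J$, let $\rho_j$ be the distance from $a$ to its $\tau$-th nearest point in $U_j$, or $\infty$ if there is none. Put $\rho_{-1}=0$ and $\rho_J=\infty$. The edge $ab$ has *level* $j$ if $\rho_{j-1}\le|ab|<\rho_j$. In that case we set $p_{ab}=p_j$.

The *ideal star* of $a$ contains $ab$, with weight $1/p_{ab}$, exactly when $v_b\le p_{ab}$. A query examines the $4\tau$ nearest points of each $V_j$ and returns those of level $j$, with weight $1/p_j$.

A query returns $O(\tau\log n)$ edges at cost $\widetilde O(\tau)$. An update has cost $\widetilde O(1)$, and a point with both labels above $p$ can be ignored altogether. The probabilities $p_{ab}$ depend only on the labels $u$. Given these labels, the edges of the ideal star are chosen independently.

**Lemma D.4.** For fixed $B$ and $a$, the following hold w.h.p.

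1. Every edge of level at least $1$ has $p_{ab}\ge\tau/(4\deg_{|ab|}(a))$.
2. The query returns exactly the ideal star.
3. If $p=1$, then for every $r$, the returned edges of length at most $r$ have total weight $(1\pm\eta)\deg_r(a)$.

*Proof.* Order $B$ by distance from $a$. By Chernoff bounds, w.h.p. two statements hold for every $j$. The first $\lfloor\tau/(2p_j)\rfloor$ points include fewer than $\tau$ members of $U_j$. The first $\lceil2\tau/p_j\rceil$ points, if there are that many, include at least $\tau$ members.

The first statement gives $\deg_{\rho_j}(a)>\tau/(2p_j)$ whenever $\rho_j<\infty$. An edge of level $j\ge1$ has length at least $\rho_{j-1}$. Its length therefore has degree greater than $\tau/(2p_{j-1})=\tau/(4p_j)$, which proves Part 1.

The second statement shows that at most $2\tau/p_j$ points are strictly closer than $\rho_j$. For $j=J$ this bound is trivial. W.h.p. at most $4\tau$ of these points belong to $V_j$, which proves Part 2.

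For Part 3, condition on the labels $u$ and apply Fact B.2 with the scalars $Z_e=1$ and $N=\deg_r(a)$. Its hypothesis follows from Part 1. Take a union bound over the at most $n$ relevant values of $r$. ∎

### D.3 Counting short pairs

**Lemma D.5.** For a block, one can compute after each update, at cost $O^*(1)$, a weighted set $S\subseteq A\times B$ of $O^*(1)$ edges. W.h.p., $S$ has $O(\tau)$ edges, and for every $r$ the total weight of $S_{\le r}$ is $(1\pm O(\eta))W_r$ and at most $2W_r$.

*Proof.* **Construction.** Keep a star sampler on $B$ with base rate $1$. For $a\in A$, let $\widehat d_a(r)$ be the total weight of the edges of length at most $r$ that it would return for $a$. Put
$$\lambda=\ln(1/\eta),\qquad I=\lceil2\log_2n\rceil,\qquad s=\lceil8(I+1)\lambda^2/\eta^2\rceil.$$

We run $\tau+1$ independent trials, each as follows.

- Give each $a\in A$ an independent exponential label $\zeta_a$ of mean $1$. Let $A_0=A$, and let $A_i=\{a:\zeta_a\le2^{-i}\}$ for $1\le i\le I$.
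- For $0\le j\le\log_2n$, let $B_j$ contain each point of $B$ independently with probability $\min(1,\lambda2^{-j})$.
- For every $(i,j)$, maintain the shortlist of $(A_i,B_j)$ with parameter $s$. Let $\mathcal C$ be the union of these lists.

Query the star of every $a\in\mathcal C$, and define
$$Z(r)=\min_{a\in\mathcal C}\zeta_a/\widehat d_a(r).$$
An empty minimum, or a division by zero, gives $\infty$.

Let $\widehat W(r)$ be $\ln2$ divided by the median of $Z(r)$ over the trials. If it is positive, round it down to a power of $1+\eta$. The function $\widehat W$ is nondecreasing, and it jumps only at lengths of queried star edges. For each jump, put one queried edge of that length in $S$, with weight equal to the size of the jump. Then $S_{\le r}$ has total weight $\widehat W(r)$.

**Correctness.** Condition on Part 3 of Lemma D.4 holding for all $a\in A$. Fix $r$, and abbreviate $W=W_r$, $d_a=\deg_r(a)$ and $\widehat d_a=\widehat d_a(r)$. If $W=0$, then $\widehat W(r)=0$. Assume therefore that $W\ge1$, and put $W'=\sum_a\widehat d_a=(1\pm\eta)W$.

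In one trial, $Z^*=\min_{a\in A}\zeta_a/\widehat d_a$ is exponential with rate $W'$. Let $a^*$ attain this minimum. We show that $a^*\in\mathcal C$ with probability at least $1-4\eta$.

Each of the following two events fails with probability at most $\eta$. For the second, use Markov's inequality and a union bound.

(i) $Z^*\le\lambda/W'$. This implies $\zeta_{a^*}\le2\lambda d_{a^*}/W$.

(ii) $\sum_{a\in A_i}d_a\le(I+1)2^{-i}W/\eta$ for all $0\le i\le I$.

Fix labels $\zeta$ for which both hold. Let $i$ be the largest index with $a^*\in A_i$, and let $j=\lfloor\log_2d_{a^*}\rfloor$. If $i<I$, then $\zeta_{a^*}>2^{-i-1}$, so (i) gives
$$2^{-i-j}W\le8\lambda.$$
If $i=I$, the same inequality follows from $W\le n^2$.

By (ii), the expected number of edges of $E_r$ in $A_i\times B_j$ is at most $8(I+1)\lambda^2/\eta$. Hence each of the next two events also fails with probability at most $\eta$.

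(iii) At most $s$ edges of $E_r$ lie in $A_i\times B_j$.

(iv) $B_j$ contains one of the at least $2^j$ neighbors of $a^*$ in $E_r$.

When (iii) and (iv) hold, Lemma D.2 puts $a^*$ on the shortlist. In that case $Z(r)=Z^*$.

By Hoeffding's inequality, w.h.p. $Z(r)\ne Z^*$ in at most a $5\eta$ fraction of the trials. Also w.h.p., the fractions of trials with $Z^*$ below its quantiles $\frac12-7\eta$ and $\frac12+7\eta$ are within $\eta$ of these two values. The median of $Z(r)$ therefore lies between the two quantiles. Both quantiles are $(1\pm O(\eta))(\ln2)/W'$.

It follows that $\widehat W(r)=(1\pm O(\eta))W$. Since $\eta\le1/100$, it also follows that $W/2\le\widehat W(r)\le2W$. Take a union bound over the at most $n^2$ lengths. The nonzero values of $\widehat W$ are then powers of $1+\eta$ in $[1/2,2n^2]$, so there are $O(\eta^{-1}\log n)=O(\tau)$ jumps.

**Running time.** There are $O^*(1)$ shortlists, each with size and update cost $O^*(1)$. Recomputing $S$ takes $O^*(1)$ star queries and $O^*(1)$ further time. ∎

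## E Sparsifying One Block

### E.1 Two spectral estimates

We measure the error of a block against
$$N_r=L(E_r)+L(K_{X_r})+L(K_{Y_r}).$$
This matrix increases with $r$ in the semidefinite order.

**Lemma E.1.** Suppose $W_r>0$.

1. Every $e=ab\in E_r$ satisfies
$$L_e\preceq\min\Big\{\frac9{\deg_r(a)},\ \frac2{W_r}+\frac{32}m\Big\}N_r.$$
2. Suppose $W_r\le\eta^2m$. Let $F$ be any nonnegative weighting of $E_r$ with total weight $(1\pm\eta')W_r$, where $\eta'\le1$. Then $L(F)-L(E_r)\in\pm(\eta'+32\eta)N_r$.

*Proof.* Take a vector $z$ with $z^\top N_rz\le1$, and put $\delta_{ab}=z_a-z_b$. If $\bar z_X$ is the mean of $z$ on $X$, then
$$z^\top L(K_X)z=|X|\sum_{a\in X}(z_a-\bar z_X)^2.$$
So $z$ is within $1/\sqrt m$ of its mean on $X_r$, and within $1/\sqrt M$ of its mean on $Y_r$. For $e,e'\in E_r$, this gives
$$|\delta_e-\delta_{e'}|\le4/\sqrt m.\tag{1}$$
If $e$ and $e'$ share their endpoint in $A$, the bound improves to $2/\sqrt M$.

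**Proof of Part 1.** We have $\sum_{e\in E_r}\delta_e^2\le1$, so some edge has $|\delta_{e'}|\le W_r^{-1/2}$. By (1),
$$|\delta_e|\le W_r^{-1/2}+4m^{-1/2}\quad\text{for all }e\in E_r.\tag{2}$$
Likewise, some edge at $a$ has $|\delta_{e'}|\le\deg_r(a)^{-1/2}$. Since $\deg_r(a)\le M$, every edge at $a$ has $|\delta_e|\le3\deg_r(a)^{-1/2}$. Squaring these two bounds proves Part 1.

**Proof of Part 2.** Now (2) gives $|\delta_e|\le2W_r^{-1/2}$. Together with (1), this yields
$$|\delta_e^2-\delta_{e'}^2|\le\frac{16}{\sqrt{mW_r}}\le\frac{16\eta}{W_r}.$$
Thus the $F$-weighted average of $\delta_e^2$ is within $16\eta/W_r$ of the uniform average, which is at most $1/W_r$. Multiplying by the total weight of $F$ proves the claim. ∎

### E.2 The block data structure

Set $p=\min\{1,\tau/(\eta^2m)\}$.

```text
data structure Block(A, B, m)
  members
    Star[1..m]  independent star samplers on B, with base rate p
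    D           union over a in A of Star[seat(a)].Query(a),
                stored in order of length
    S           the edge set of Lemma D.5 (needed only if p < 1)

  procedure Update(v)              // v enters or leaves A or B
    if v is on side A then
      add its star to D, or remove it
    else
      update each sampler in which v has a label at most p
      recompute the stars of the points seated at these samplers
    if p = 1 then
      H <- D
    else
      update the structure of Lemma D.5 and recompute S
      r* <- length of the (τ/8)-th shortest edge of D (∞ if none)
      H <- {edges of S shorter than r*}
           ∪ {edges of D of length at least r*}
    report the changes to H
```

A point draws all its labels when it enters the block.

**Lemma E.2.** For a fixed update sequence, the following hold w.h.p. Each update has cost $O^*(1)$ and changes $O^*(1)$ edges of $H$. After each update, $H$ has $O(|A|\tau\log n)$ edges, and
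$$L(H_{\le r})-L(E_r)\in\pm O(\eta)N_r\quad\text{for all }r.$$

*Proof.* **Correctness.** Fix a time. The sets and the seats are determined by the update sequence, so the current labels are independent and have their stated distributions.

By Lemma D.4, we may analyze the union of the ideal stars in place of $D$. Condition on labels $u$ for which Part 1 of that lemma holds at every seat. Distinct points of $A$ use distinct samplers, so all edges are now sampled independently.

Consider an edge $e=ab\in E_r$ of level at least $1$. By Lemmas D.4 and E.1,
$$L_e\preceq\frac9{\deg_r(a)}N_r\preceq\frac{36p_e}\tau N_r.\tag{3}$$
If $p=1$, edges of level $0$ are kept with certainty. In that case Fact B.2 and a union bound over the lengths finish the proof.

Now suppose $p<1$, and put $w=\eta^2m=\tau/p$. Define
$$r_0=\min\{r:W_r\ge w/16\},\qquad r_1=\min\{r:W_r\ge w\},$$
where an empty minimum is $\infty$.

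*Location of the cutoff.* We claim that w.h.p. $r_0\le r^*\le r_1$. Fewer than $w/16$ edges are shorter than $r_0$, and each is sampled with probability at most $p$. Their expected number in $D$ is thus at most $\tau/16$. W.h.p. the actual number is below $\tau/8$, which gives $r^*\ge r_0$.

If $r_1<\infty$, the expected number of edges in $D_{\le r_1}$ is at least
$$\sum_{a\in A}\min\{p\deg_{r_1}(a),\tau/4\}\ge\min\{pw,\tau/4\}=\tau/4.$$
W.h.p. the actual number is at least $\tau/8$, which gives $r^*\le r_1$.

*Error of $D$.* Suppose $r_0<\infty$. For $r\ge r_0$, Lemma E.1 shows that an edge of level $0$ in $E_r$ satisfies
$$L_e\preceq\Big(\frac{32}w+\frac{32}m\Big)N_r\preceq\frac{64p}\tau N_r.$$
Together with (3), this verifies the hypothesis of Fact B.2 for any fixed subset of $E_r$. Hence w.h.p., for all $t$,
$$L(D_{\le t})-L(E_t)\in\pm\eta N_{\max(t,r_0)}.\tag{4}$$
Here it suffices to take a union bound over the lengths of edges in the block.

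*Error of $S$.* If $t<r^*$, then $t<r_1$, so $W_t<\eta^2m$. Lemma D.5 and Part 2 of Lemma E.1 give
$$L(S_{\le t})-L(E_t)\in\pm O(\eta)N_t.\tag{5}$$
If $W_t=0$, both Laplacians vanish.

*Joining the two.* For $r<r^*$, the claim is (5). For $r\ge r^*$, let $t$ be the largest edge length in the block below $r^*$. Then
$$\begin{aligned}L(H_{\le r})-L(E_r)={}&[L(D_{\le r})-L(E_r)]-[L(D_{\le t})-L(E_t)]\\&+[L(S_{\le t})-L(E_t)].\end{aligned}$$
If there is no such $t$, the last two brackets are omitted. Since $r\ge r^*\ge r_0$, (4) and (5) put each bracket in $\pm O(\eta)N_r$.

**Size.** Each point of $A$ contributes $O(\tau\log n)$ edges to $D$. The set $S$ has $O(\tau)$ edges, and it is empty if $A$ is empty.

**Running time.** An update to $A$ takes at most one star query. A point of $B$ has a label at most $p$ in at most $2mp\le2\tau/\eta^2$ samplers in expectation, and in $O(\tau/\eta^2)$ samplers w.h.p. We generate only these labels, skipping the others by geometric jumps. Each affected sampler has at most one seated point, whose star we recompute. So $D$ changes in $O^*(1)$ edges, at cost $O^*(1)$.

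Both before and after the update, $H$ differs from $D$ by omitting fewer than $\tau/8$ edges and adding a subset of $S$. Thus all changes to $H$ can be found in $O^*(1)$ time. ∎

## F Fully Dynamic Universal Sparsifier

**Theorem F.1 (Formal version of Theorem 2.1).** Fix $d$ and a norm on $\mathbb R^d$. Suppose the closest-pair problem can be solved with amortized update time $T(n)\ge1$, either deterministically or w.h.p. Then there is a randomized data structure for Definition 1.2 with the following guarantees, w.h.p., on any fixed sequence of polynomially many updates.

- After every update, it holds an $\epsilon$-universal sparsifier with $\widetilde O(n/\epsilon^2)$ edges.
- Its amortized update time is $O^*(T(n))$.
- The amortized number of changed edges and multipliers is $O^*(1)$.

It calls the closest-pair structure only on subsets of the input points.

*Proof.* Maintain the blocks of Lemma C.1, run the structure of Lemma E.2 on each, and let $H$ be the union of their outputs. The blocks are maintained deterministically, so each one receives a fixed update sequence.

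**Correctness.** The sets $E_r$ partition $G_r$. Each edge of a clique $K_{X_r}$ or $K_{Y_r}$ belongs to $G_r$, and occurs in such cliques for at most $\kappa$ blocks. Therefore
$$\sum_{\text{blocks}}N_r\preceq(\kappa+1)L(G_r).$$
Set $\eta=\epsilon/(C\kappa)$ for a sufficiently large constant $C$. Summing Lemma E.2 over the blocks gives $L(H_{\le r})-L(G_r)\in\pm\epsilon L(G_r)$ for every $r$. Now apply Fact B.1. The total number of edges is $O(n\kappa\tau\log n)=\widetilde O(n/\epsilon^2)$.

**Running time.** An update causes $\widetilde O(1)$ amortized block updates. Each makes $O^*(1)$ oracle calls and $O^*(1)$ changes to $H$.

A randomized oracle needs to work only on fixed sequences. To see this, fix the coins of our reduction. Every oracle query has a unique correct answer, so the sequence of calls under correct answers is then determined. W.h.p. every oracle instance is correct, and meets its time bound, on its part of that sequence. ∎

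**Corollary F.2.** The update times in the table of Section 2 hold, with the guarantees of Theorem F.1.

*Proof.* In the Euclidean plane, Chan [Cha20] maintains the bichromatic closest pair in $O(\log^4n)$ amortized time.

For the other rows, we use the following result of Eppstein [Epp95]. A dynamic nearest-neighbor structure with time $t(n)$ per operation yields a bichromatic closest-pair structure with amortized time $O(t(n)\log^2n)$. For $\ell_1$ and $\ell_\infty$ in fixed dimension, range trees give $t(n)=\widetilde O(1)$ (see [Epp95]). For Euclidean $d\ge3$, the structure of [AM95] gives $t(n)=O(n^{1-2/(\lceil d/2\rceil+1)+\delta})$. ∎

**Corollary F.3.** In the setting of Theorem F.1, fix a nonincreasing kernel $f$ that can be evaluated in unit time. Let each point $a$ carry a value $v_a$. Under point updates and changes to single values, one can explicitly maintain a vector $y$ such that
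$$\|y-L_fv\|_{L_f^\dagger}\le\epsilon\|v\|_{L_f},$$
with the same time and probability guarantees. Here $\|z\|_Q=(z^\top Qz)^{1/2}$.

*Proof.* Maintain $y=\widehat Lv$, where $\widehat L=\sum_{e\in H}c_ef(|e|)L_e$. A change to one edge alters two coordinates of $y$. Treat a change to $v_a$ as deleting $a$ and inserting it again. The error bound follows from $\widehat L-L_f\in\pm\epsilon L_f$. ∎

## G Lower Bounds

**Theorem G.1 (Formal version of Theorem 2.2).** Fix $d$, a constant $c$, and the kernel $f(r)=e^{-r^2}$ on Euclidean $\mathbb R^d$. Suppose a data structure for integer points maintains a weighted graph $H$ with
$$n^{-c}L_f\preceq L(H)\preceq n^cL_f.$$
Suppose it reports the changed edges and the logarithms of their weights in amortized time $T(n)\ge1$. Then the closest-pair problem for integer points can be solved in amortized time $O(T(n)\log n)$, with the same success probability.

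*Proof.* Multiply all red and blue points by the integer $k=\lceil\sqrt{(2c+5)\ln n}\,\rceil$, and give their union to the data structure. Keep the red–blue edges of $H$ in a heap ordered by weight.

Suppose both colors are present, and let the integer $\Delta$ be the smallest squared red–blue distance before scaling. In the kernel graph, the red–blue cut has weight between $e^{-k^2\Delta}$ and $n^2e^{-k^2\Delta}$. The graph $H$ preserves this cut within a factor $n^c$. Hence the largest weight $\omega$ of a red–blue edge of $H$ satisfies
$$n^{-c-2}e^{-k^2\Delta}\le\omega\le n^{c+2}e^{-k^2\Delta}.$$
So $|\Delta+k^{-2}\ln\omega|<1/2$, and rounding recovers $\Delta$. The number of heap operations is bounded by the number of reported changes. ∎

The next fact explains the two structural assumptions of Theorem F.1.

**Fact G.2.** For the kernel $\mathbf 1[r\le1]$ in Euclidean $\mathbb R^d$, one insertion can force $\min\{n-1,2^{\Omega(d)}\}$ changes to any spectral sparsifier. For the kernel $\mathbf 1[r\ge1]$ on the line, one insertion can force $n-1$ changes.

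*Proof.* For the first kernel, take up to $2^{\Omega(d)}$ unit vectors at pairwise distances greater than $1$, and insert the origin. For the second, take $n-1$ points in $[0,1/2]$, and insert the point $2$. In both cases an edgeless graph becomes connected, so its sparsifier must do the same. Repeatedly inserting and deleting the last point gives the same bounds in the amortized sense. ∎

## H Points in Continuous Motion

In this section only the multipliers $c_e$ are stored. The actual weights $c_ef(|e|)$ follow the motion automatically. We assume that roots of polynomials of bounded degree can be computed and compared in unit time.

**Theorem H.1 (Formal version of Theorem 2.3).** Let $n$ points in Euclidean $\mathbb R^d$, with $d$ fixed, have coordinates that are given polynomials of bounded degree in time. In time $O^*(n^2)$, one can compute a schedule of $O^*(n^2)$ changes to a weighted edge set $H$. The set always has $\widetilde O(n/\epsilon^2)$ edges. W.h.p., it is an $\epsilon$-universal sparsifier at all but finitely many times.

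Conversely, for large $n$ there is a linear motion on the line with the following property. Any graph that is a $(1\pm\epsilon)$-spectral sparsifier for $e^{-r^2}$ at all but finitely many times uses $\Omega(n^2)$ distinct edges during the motion.

*Proof.* **Construction.** Put $\eta=\epsilon/10$. For each point $a$ and each chosen cone $C$, consider the points $b$ for which $(a,b)$ is currently assigned to $C$. Apply an independent star sampler with base rate $1$ to these points, with query $a$. All labels are drawn once and kept for all time. Let $H$ be the union of the stars. It has $O(n\tau\log n)$ edges.

**Correctness.** Fix a time and a threshold $r$. Suppose $k$ points of the sampler for $(a,C)$ lie within distance $r$ of $a$. By Fact B.3, these points and $a$ form a clique in $G_r$. Every edge $e$ of this clique therefore satisfies $L_e\preceq\frac2{k+1}L(G_r)$.

By Lemma D.4, w.h.p. each edge of length at most $r$ has $p_e=1$ or $L_e\preceq(8p_e/\tau)L(G_r)$. Facts B.2 and B.1 show that $H$ is an $\epsilon$-universal sparsifier at this time.

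Both $H$ and the condition in Fact B.1 depend only on the labels, the cone assignments and the order of the lengths. The last two are constant on each of $O(n^4)$ open time intervals, which cover all but finitely many times. Take a union bound over these intervals.

**Running time.** Fix $(a,C)$, and put $K=4\tau$. Each other point contributes its squared distance from $a$. This is a polynomial of bounded degree, restricted to $O(1)$ time intervals. So we have $O(n)$ partial functions. The star is determined by $O(\log n)$ lists, each holding the $K$ smallest functions of a fixed subset, together with the relative order of all listed functions.

We bound the changes to one list by the sampling argument of [CS89]. The lower envelope of $k$ such functions has $O(k\log(2k))$ breakpoints [SA95]. At a time when the list changes, consider the first position that changes. Sample each function with probability $1/K$. With probability $\Omega(K^{-2})$, the sample includes the old and new entries at this position, where they exist, and none of the preceding entries. The envelope of the sample then has a breakpoint at this time. Hence a list over $k$ functions changes $O(K^2k\log(2k))$ times.

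We compute each list, for all times, by splitting its functions into two halves and merging the results. While both sublists are constant, only $2K$ functions and $O(K^2)$ crossings matter. So each list takes $O^*(n)$ time.

Between consecutive changes of the lists, the $O(K\log n)$ listed functions cross $O^*(1)$ times. Each crossing changes $O^*(1)$ multipliers. Summing over the $O(n)$ pairs $(a,C)$ gives the bound $O^*(n^2)$.

**Lower bound.** We may assume $n=2h$. For $1\le i,j\le h$, place a stationary point $a_i$ at $in$ and a moving point $b_j$ at $t-2jhn$.

For each $(i,j)$, there is a time interval during which $|a_ib_j|\le1$ and all other pairs have length at least $n-1$. During this interval, the cut around $\{a_i\}$ has weight at least $e^{-1}$. The cut around $\{a_i,b_j\}$ has weight at most $2ne^{-(n-1)^2}$.

In a graph without the edge $a_ib_j$, the first cut is at most the second. So for large $n$, every sparsifier contains this edge during the interval, except possibly at finitely many times. Thus all $h^2$ edges $a_ib_j$ must appear. ∎
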